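\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,tabularx,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problemdef}[4]{
\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\noindent\underline{#1}\vspace{5pt}\\
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2\\
\textbf{#3:} & #4
\end{tabularx}\end{minipage}}\end{center}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\LNV}{\textsc{List Null Vector}}

\title{The Approximability of Bribery in Bradley--Terry~Cup~Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bradley--Terry model, a player of strength $x$ beats a player of strength $y$ with probability $x/(x+y)$. We consider a cup tournament with $n$ players and a fixed seeding, in which players can be paid to play at a lower strength. The task is to maximize the winning probability of a favorite player within a budget. This carries the challenge the champ bribery problem, studied by Mattei et al.\ and by Chaudhary, Molter, and Zehavi, over to cup tournaments.

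We show that the best approximation ratio attainable in polynomial time is $n^{\Theta(\log n)}$, unless $\mathrm{FPT}=\mathrm{W[1]}$. In contrast, for every fixed $\varepsilon>0$, a $(1-\varepsilon)$-fraction of the optimum can be attained in quasi-polynomial time, for arbitrary strengths and prices. Under the Exponential Time Hypothesis, the inapproximability persists for running time $n^{o(\log n/(\log\log n)^2)}$. The lower bounds hold for polynomially bounded integer strengths and an unlimited budget. To prove them, we show that a Bradley--Terry bracket can approximately evaluate any prescribed quadratic form, and that nested challenge the champ tournaments amplify small differences exponentially in their depth.
\end{abstract}

\section{Introduction}

A participant of a cup tournament depends on many matches in which it does not play. Someone who wants to help this participant by bribery must therefore decide whom to weaken, and must also foresee who will advance as a result. When all outcomes are deterministic, dynamic programming finds the best manipulation~\cite{RW,Mattei}. When they are random, the known results are mostly negative. Chaudhary, Molter, and Zehavi proved that bribery in cup tournaments is W[1]-hard with respect to the number of players~\cite{CMZ}, and later that manipulation by a coalition is NP-hard~\cite{CMZ2}.

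These hardness results allow a separate winning probability for every pair of players. In practice, probabilities usually come from ratings. The standard model, which also underlies logistic Elo ratings, is that of Bradley and Terry~\cite{BT}: each player has a positive \emph{strength}, and strength $x$ beats strength $y$ with probability $x/(x+y)$. This model has no cyclic preferences and no player-specific weaknesses to build gadgets from. We ask how well bribes can be optimized in it.

\paragraph{Our Setting.}
Our starting point is the challenge the champ problem of~\cite{Mattei,CMZ}. There, the favorite $e^*$ must beat a sequence of challengers, and every challenger has a \emph{bribe vector} that lists prices and the resulting probabilities of losing to $e^*$. A probability $p\in(0,1)$ corresponds to the strength $s^*(1-p)/p$, where $s^*$ is the strength of $e^*$. Hence, apart from the values $0$ and $1$, such a bribe vector is a list of prices and strengths.

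We keep these bribe vectors and let the players compete in a cup tournament. We call the resulting problem \textsc{Strength Bribery for Cup Tournaments} (SBCT). A bribe now affects all matches of the bribed player, whereas the cup problem of~\cite{Mattei,CMZ} has one bribe vector for each pair of players. The objective is not monotone: weakening an outsider can clear the way for a dangerous rival.

\paragraph{Our Contribution.}
We determine the polynomial-time approximability of SBCT up to the constant in the exponent, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$. Let $n$ be the number of players. In Section~\ref{sec:hard} we prove that there is a constant $c>0$ with the following properties.
\begin{itemize}
\item Unless $\mathrm{FPT}=\mathrm{W[1]}$, SBCT has no $n^{c\log n}$-approximation in polynomial time.
\item Under the Exponential Time Hypothesis (ETH), it has none in time $n^{o(\log n/(\log\log n)^2)}$.
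\end{itemize}
Both statements hold when all strengths and prices are integers bounded by a polynomial in $n$ and every bribery is affordable. For comparison, the challenge the champ problem is solvable in polynomial time when the budget is polynomially bounded~\cite{Mattei}. In Section~\ref{sec:alg} we give two algorithms for arbitrary strengths and prices.
\begin{itemize}
\item SBCT has an $n^{(1+\log n)/2}$-approximation in polynomial time.
\item SBCT has a quasi-polynomial-time approximation scheme that never exceeds the budget. The scheme is fully polynomial if the number of distinct strengths is constant.
\end{itemize}
The first algorithm replaces each branch of the cup by its strongest player and solves the resulting challenge the champ instance approximately. By our lower bound, this crude simplification is essentially the best that polynomial time allows. Yet the entire loss disappears in quasi-polynomial time. In particular, the gap problem behind our lower bound is not NP-hard unless NP has quasi-polynomial-time algorithms. This is why we start from a parameterized assumption.

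\paragraph{Techniques.}
As in the analysis of \textsc{Product Knapsack} in~\cite{CMZ}, we encode an arithmetic problem in the Taylor expansion of a probability. Here we need the second-order terms, and we must prescribe all of them. The obstacle is that the interaction of two players depends on the round in which they can meet. We find \emph{complex} strengths, derived from roots of unity, at which this dependence is only a scalar factor, and we simulate these strengths by real ones through interpolation. This yields a small gap, which we enlarge by nesting challenge the champ tournaments. The nesting follows the idea of amplification at an unstable fixed point, known from Valiant's majority formulas~\cite{Valiant}. Our approximation scheme uses dynamic programming over rounded moments, an idea used for sums of independent random variables in~\cite{DP,De}.

\paragraph{Other Related Works.}
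A different way to manipulate a cup is to choose its seeding~\cite{Vu,Aziz}. Konicki and Vassilevska Williams~\cite{KW} combine seeding with bribery for deterministic and nearly monotone probabilities. Chatterjee et al.~\cite{CIT} study how sensitive a draw is to errors in the pairwise probabilities. Iglesias et al.~\cite{IIL} use brackets with deterministic matches and repeated candidates to perform arithmetic. Additive approximation schemes are known for bribing uncertain voters~\cite{Chen} and for ordering a team~\cite{Team}. Quasi-polynomial time is known to be necessary and sufficient, under ETH, for some other approximation problems, notably free games~\cite{AIM}. As in such results, our ETH reduction works with blocks of about $\sqrt m$ of the $m$ clauses. We know of no earlier approximation algorithm or inapproximability result for bribery in Bradley--Terry cup tournaments.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

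We write $[N]=\{1,\dots,N\}$, and $\log$ denotes the logarithm to base two.

\begin{definition}[Bracket]
A \emph{bracket} is a rooted tree in which every inner node has two children and every leaf holds a player with a positive rational strength. At each inner node, the winners of the two subtrees play an independent match, in which strength $x$ beats strength $y$ with probability $x/(x+y)$. A \emph{cup tournament} is a bracket whose leaves all have the same depth.
\end{definition}

In a \emph{challenge the champ tournament}, an initial champ is followed by a sequence of challengers, each of whom plays the winner of the preceding match. We allow a challenger to be the winner of another bracket. Nesting these tournaments is thus a way of describing brackets.

\begin{definition}[Bribe Vector]
A \emph{bribe vector} is a list of pairs $(b_1,s_1),\dots,(b_\ell,s_\ell)$ with integer prices $0=b_1<\dots<b_\ell$ and rational strengths $s_1>\dots>s_\ell>0$. A \emph{bribery} selects one pair from every bribe vector. Its cost is the sum of the selected prices.
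\end{definition}

\problemdef{\textsc{Strength Bribery for Cup Tournaments} (SBCT)}
{A cup tournament with $n=2^D$ players, a favorite $e^*$ of strength $s^*$, a bribe vector for every other player, and a budget $B\in\mathbb N$.}
{Task}
{Find a bribery of cost at most $B$ that maximizes the probability that $e^*$ wins.}

Numbers are encoded in binary, and $|I|$ is the length of the input. An \emph{$\alpha$-approximation} returns a bribery of cost at most $B$ whose winning probability is at least $1/\alpha$ times the optimum. For a given bribery, the distribution of the winner of every subtree can be computed exactly, from the leaves upwards, in polynomial time.

We use the following observation repeatedly. If $x$ plays $y$ and $W$ is the strength of the winner, then each of the two outcomes contributes $1/(x+y)$ to $\E[1/W]$. Hence
\begin{equation}\label{eq:rec}
\E[1/W]=\frac{2}{x+y}.
\end{equation}

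\begin{lemma}\label{lem:facts}
Let $W$ be the strength of the winner of a cup tournament with $n'$ players and largest strength $m$. Then $\Pr[W=m]\ge 1/n'$ and $\E[1/W]\le n'/m$.
\end{lemma}
\begin{proof}
A strongest player wins each match with probability at least $1/2$. By~\eqref{eq:rec}, the expected reciprocal strength of the winner at most doubles at each node on the path from this player to the root.
\end{proof}

\paragraph{Complexity Assumptions.}
We refer to~\cite{Cygan} for parameterized complexity. \textsc{Multicolored Clique} asks for a clique with one vertex from each color class of a graph, and it is W[1]-hard with respect to the number of colors. ETH implies that \textsc{3-Sat} with $m$ clauses cannot be solved in time $2^{o(m)}$~\cite{IPZ}.

\section{Hardness Results}\label{sec:hard}

We first introduce an auxiliary problem. We then reduce it to SBCT in three steps, which produce a tiny gap, a constant gap, and the final gap.

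\paragraph{Hardness of List Null Vector.}
The auxiliary problem is the following.

\problemdef{\LNV}
{A matrix $A\in\{-N,\dots,N\}^{k\times k}$, where $k\ge2$ is a power of two, and nonempty lists $Z_1,\dots,Z_k\subseteq[N]$.}
{Question}
{Is there a vector $z\in Z_1\times\dots\times Z_k$ with $Az=0$?}

Systems of other dimensions can be padded with zero rows and with zero columns whose list is $\{1\}$.

\begin{lemma}\label{lem:lnv}
\begin{enumerate}
\item[(a)] \textsc{Multicolored Clique} with $q$ colors and $\nu$ vertices reduces in polynomial time to \LNV{} with $k=O(q^2)$ and $N=2\nu^2$.
\item[(b)] \textsc{3-Sat} with $m$ clauses reduces in time $2^{O(\sqrt m\log m)}$ to \LNV{} with $k=\Theta(\sqrt m)$ and $\log N=O(\sqrt m\log m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Number the vertices $1,\dots,\nu$. For every color $i$, take a variable $z_i$ whose list is the color class. For $i<j$, take a variable $z_{ij}$ whose list contains $u+\nu v$ for every edge $uv$ with $u$ of color $i$ and $v$ of color $j$. The equations $z_{ij}-z_i-\nu z_j=0$ express that the chosen vertices form a clique.

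(b) Let $h=\lceil\sqrt m\rceil$, and split the clauses into $h$ groups of at most $h$ clauses. For each Boolean variable, list the groups in which it occurs and join consecutive ones by a \emph{link}. Every group has at most $6h$ links. Split the links into $h$ \emph{rows} of at most $3h$ links. Greedily assign one of the first $15h$ primes to each link, so that links that share a group or a row receive different primes. Let $Q=2^{O(h\log h)}$ be the product of these $15h$ primes.

For $i\in[h]$, put $z\in[Q]$ into $Z_i$ if some assignment satisfying group $i$ has the following property: for every link at $i$, the residue of $z$ modulo the prime of the link is the truth value of its variable. If some $Z_i$ is empty, the formula is unsatisfiable and we output any no-instance of the required size.

For row $r$ and group $i$, choose $A_{ri}\in[Q]$ by the Chinese remainder theorem. Its residue modulo a prime is $1$ if row $r$ has a link with this prime and first endpoint $i$, it is $-1$ if $i$ is the second endpoint of such a link, and it is $0$ otherwise. Then $Q$ divides $\sum_{i\le h}A_{ri}z_i$ exactly when the chosen assignments agree along all links of row $r$. We express this by the equation $\sum_{i\le h}A_{ri}z_i-Qz_{h+r}=0$ with $Z_{h+r}=[hQ]$.
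\end{proof}

From now on, fix an instance of \LNV. Let $K=2^{40}$, and fix a power of two $\Delta$ with
\begin{equation}\label{eq:Delta}
\Delta\ge 9K\qquad\text{and}\qquad 2^{-\Delta}\le \frac{e^{-K}}{K\Delta^2}.
\end{equation}
Let $H=4\Delta$. These are absolute constants, as are all constants hidden in $O(\cdot)$ in this section. Our brackets have depth $O(L)$ and are constructed in time $2^{O(L)}$, where
\[
L=\lceil k\log k+\log(100k^2N^2)\rceil+28K .
\]
Write
\[
-\|Az\|_2^2=\sum_{i\le j}\Gamma_{ij}z_iz_j,\qquad\text{so that } |\Gamma_{ij}|\le 2^L,
\]
and define
\[
g(x)=\frac{x}{x+1},\qquad f(x)=\frac{1-x}{H+x}.
\]
Here $g(x)$ is the probability of beating strength $1$. The function $f$ satisfies $f(1)=0$, and it determines the probability that $H$ beats $x$:
\begin{equation}\label{eq:f}
\frac{H}{H+x}=\frac{H}{H+1}\,\bigl(1+f(x)\bigr).
\end{equation}

\paragraph{Prescribing Pairwise Interactions.}
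Let $d=\log k$ and $M=1000k$. The \emph{collector} is obtained from a cup tournament with $k$ input positions by letting the winner of every match face $M-1$ challengers of strength $1$ before the next round. An input has to win $dM$ matches to win the collector.

Let $W$ be the strength of the winner of the collector. If one input has strength $x$ and all others have strength $1$, then $\E f(W)$ equals
\[
U(x)=g(x)^{dM}f(x).
\]
For $i\ne j$, let $\ell=\ell(i,j)\in[d]$ be such that inputs $i$ and $j$ each play $(d-\ell)M$ matches before they can meet. Define
\[
J_{ij}(x,y)=\frac{(H+x)\,g(x)^{-\ell M}+(H+y)\,g(y)^{-\ell M}}{x+y}.
\]

\begin{lemma}\label{lem:pair}
If inputs $i$ and $j$ have strengths $x,y>1$ and all other inputs have strength $1$, then
\[
\E f(W)=U(x)+U(y)+U(x)U(y)J_{ij}(x,y).
\]
\end{lemma}
\begin{proof}
Let $a=(d-\ell)M$. Input $i$ wins with probability
\[
g(x)^{dM-1}\Bigl(g(y)^a\frac{x}{x+y}+\bigl(1-g(y)^a\bigr)g(x)\Bigr)
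=g(x)^{dM}\Bigl(1+\frac{g(y)^a(1-y)}{x+y}\Bigr).
\]
Moreover, $g(y)^a(1-y)=U(y)(H+y)g(y)^{-\ell M}$. Multiply by $f(x)$ and add the symmetric term for input $j$. All other winners contribute $f(1)=0$.
\end{proof}

For vectors $\alpha,\alpha'$ indexed by a finite set of numbers, we write $J_{ij}(\alpha,\alpha')=\sum_{x,y}\alpha(x)\alpha'(y)J_{ij}(x,y)$. The next lemma shows that all $\binom k2$ interactions can be prescribed at once.

\begin{lemma}\label{lem:vectors}
In time $2^{O(L)}$ we can compute a power of two $2^r=O(L)$ and rational vectors $\alpha_1,\dots,\alpha_k$, indexed by $Y=\{3+j2^{-r-2}: 0\le j<2^r\}$, such that
\[
\sum_{y\in Y}\alpha_i(y)=0,\qquad \|\alpha_i\|_1\le2^{O(L)},\qquad |J_{ij}(\alpha_i,\alpha_j)-\Gamma_{ij}|\le 2^{-L}\quad(i<j).
\]
\end{lemma}
\begin{proof}
\emph{Complex strengths.} For the $k+1$ integers $a$ with $|a|\le k/2$, define $\zeta_a\in\mathbb C$ by
\[
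\frac1{g(\zeta_a)}=1+\frac1{\zeta_a}=\frac43\,e^{2\pi\mathrm i a/M}.
\]
Then $|\zeta_a-3|\le1/4$ and $\zeta_{-a}=\overline{\zeta_a}$, and distinct points are at distance at least $1/M$. Since $g(\zeta_a)^{-M}=(4/3)^M$ for all $a$, we have
\begin{equation}\label{eq:roots}
J_{ij}(\zeta_a,\zeta_b)=\Bigl(\frac43\Bigr)^{\ell(i,j)M}\Bigl(1+\frac{2H}{\zeta_a+\zeta_b}\Bigr).
\end{equation}

Let $V$ be the space of complex vectors $w$ with $w(-a)=\overline{w(a)}$ and $\sum_aw(a)=0$. It has real dimension $k$. For $w,w'\in V$ put
\[
\langle w,w'\rangle=\sum_{a,b}\frac{w(a)w'(b)}{\zeta_a+\zeta_b}
=\sum_{a,b}\frac{w(a)\overline{w'(b)}}{\zeta_a+\overline{\zeta_b}} .
\]
This number is real. The matrix with entries $1/(\zeta_a+\overline{\zeta_b})$ is the Gram matrix of the linearly independent functions $t\mapsto e^{-\zeta_at}$ on $[0,\infty)$, so $\langle\cdot,\cdot\rangle$ is an inner product on $V$. It is also a Cauchy matrix. By Cauchy's determinant formula, each entry of its inverse is, up to sign, a product of $2k+1$ sums $\zeta_a+\overline{\zeta_b}$ divided by a product of $2k$ differences of distinct points. These entries are therefore at most $(7M)^{2k+1}=2^{O(L)}$ in absolute value. It follows that $\langle w,w\rangle\ge2^{-O(L)}\|w\|_2^2$.

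Consider the symmetric $k\times k$ matrix with entries $(3/4)^{\ell(i,j)M}\Gamma_{ij}/(2H)$ for $i<j$ and diagonal entries $k2^L$. It is diagonally dominant, and its eigenvalues lie in $[1,2^{O(L)}]$. Hence it is the Gram matrix of some $w_1,\dots,w_k\in V$ with $\|w_i\|_1\le2^{O(L)}$. The entries of each $w_i$ sum to zero, so~\eqref{eq:roots} gives
\begin{equation}\label{eq:exact}
\sum_{a,b}w_i(a)w_j(b)J_{ij}(\zeta_a,\zeta_b)=\Gamma_{ij}\qquad(i<j).
\end{equation}

\emph{Real strengths.} Let $\Lambda_y$, $y\in Y$, be the Lagrange basis polynomials for $Y$, and set $\alpha_i(y)=\sum_aw_i(a)\Lambda_y(\zeta_a)$. These numbers are real. They sum to zero because $\sum_y\Lambda_y=1$. As the nodes are equally spaced, the $j$th node satisfies
\[
|\Lambda_y(\zeta_a)|\le \frac{(2|Y|)^{|Y|-1}}{j!\,(|Y|-1-j)!}=2^{O(|Y|)}.
\]

Suppose that $\psi$ is analytic with $|\psi|\le1$ on the closed disc $|x-3|\le2$. Hermite's integral formula for the interpolation error gives
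\[
\Bigl|\psi(\zeta_a)-\sum_y\Lambda_y(\zeta_a)\psi(y)\Bigr|\le\frac87\Bigl(\frac{1/2}{7/4}\Bigr)^{|Y|}\le 2\cdot3^{-|Y|}.
\]
On the product of two such discs, $J_{ij}$ is analytic and bounded by $(H+5)2^{dM}=2^{O(L)}$. Interpolating in one variable and then in the other thus changes $J_{ij}(\zeta_a,\zeta_b)$ by at most $6\cdot3^{-|Y|}(H+5)2^{dM}$. By~\eqref{eq:exact}, we get $|J_{ij}(\alpha_i,\alpha_j)-\Gamma_{ij}|\le3^{-|Y|}2^{O(L)}$. This is at most $2^{-L-1}$ for a suitable $|Y|=2^r=O(L)$.

The $w_i$ come from Cholesky factorizations of matrices with condition number $2^{O(L)}$, so we can compute the $\alpha_i$ to any precision $2^{-O(L)}$. We round them and adjust one entry of each to restore the sum zero.
\end{proof}

\paragraph{Evaluating a Quadratic Form.}
The vectors $\alpha_i$ have entries of both signs, so they are not distributions. We realize them, up to scaling, as derivatives of distributions with respect to the strength of a bribable player.

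\begin{lemma}\label{lem:core}
In time $2^{O(L)}$ we can compute a bracket of depth $O(L)$ with $k$ special players, a rational number $F_0$, and powers of two $\tau,\xi\in[2^{-O(L)},1]$ with the following property. For all $z\in[N]^k$, if special player $i$ has strength $\tau z_i$ for every $i$, then the strength $W$ of the winner satisfies
\[
\bigl|\E f(W)-F_0+\xi\|Az\|_2^2\bigr|\le\xi/4 .
\]
We have $\tau N\le1$, and all other players have strengths in $Y\cup\{1\}$.
\end{lemma}
\begin{proof}
\emph{Construction.} A \emph{slot} for $y\in Y$ is a leaf that is \emph{on} with some probability, independently of everything else. It has strength $y$ if it is on, and strength $1$ otherwise. We replace slots by ordinary brackets at the end. A \emph{pool} is a cup tournament with $2^r$ slots, one for each $y\in Y$. Gadget $i$ is a challenge the champ tournament whose initial champ is special player $i$, of strength $s_i\le1$. Its three challengers are the winners of pools numbered $t=0,1,2$. The winner of gadget $i$ is input $i$ of the collector.

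Special player $i$ wins its gadget with probability at most $s_i^3$. For the analysis, we pretend that the gadget passes on strength $1$ in this event. Let $F(s)$ be the resulting value of $\E f(W)$. Since $|f|\le1$ on $[0,4]$, it differs from the true value by at most $2\sum_is_i^3$.

Fix the states of all slots. The output distribution of gadget $i$ then has at most four atoms. Their probabilities are rational functions of $s_i$ whose first three derivatives are $O(1)$ on $[0,1]$. The expectation of $f(W)$ is multilinear in these $k$ distributions, so all its partial derivatives of order at most three are $O(1)$. Averaging over the slots gives
\begin{equation}\label{eq:taylor}
F(s)=F(0)+\sum_ia_is_i+\sum_{i\le j}b_{ij}s_is_j+O\bigl(\|s\|_1^3\bigr),
\end{equation}
where each $a_i$ and $b_{ij}$ is the expectation of an $O(1)$-bounded function of the slot states.

Each of these coefficients is therefore a multilinear polynomial in the slot probabilities, in which a monomial of degree $j$ has coefficient $O(2^j)$. Suppose that the slot probabilities sum to at most $P\le1$. Then the terms of degree at least two contribute $O(P^2)$, and their sum has partial derivatives $O(P)$. The terms of degree at least three contribute $O(P^3)$. There is no constant term, because $W=1$ when all slots are off.

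\emph{Choosing the slot probabilities.} Suppose that the slot for $y$ in pool $t$ is the only slot of a gadget that is on, and that the special player has strength $s$. The special player is still the champ before challenge $t$ with probability $g(s)^t$. So the gadget outputs $y$ with probability
\[
\pi_{t,y}(s)=g(y)^{r+3-t}\bigl(1+R_t(s)\bigr),\qquad\text{where } R_t(s)=g(s)^t\,\frac{1-s}{s+y},
\]
and it outputs $1$ otherwise. Put $c_0=(1+y)/y^2$ and $c_1=c_2=1/y$. Up to terms of order $s^3$,
\[
R_0=\frac1y+c_0\Bigl(-s+\frac{s^2}{y}\Bigr),\qquad
R_1=c_1\Bigl(s-\Bigl(2+\frac1y\Bigr)s^2\Bigr),\qquad
R_2=c_2s^2 .
\]

We introduce tuning parameters $\Theta=(\theta,\theta')\in[-1,1]^{2k}$. Let $\chi$ be the indicator vector of $3\in Y$, and set
\[
u_i(y)=\rho\,\frac{\alpha_i(y)+\theta_i\chi(y)}{U(y)},\qquad v_i(y)=\rho\,\frac{\theta_i'\chi(y)}{U(y)}.
\]
Since $|U(y)|\ge2^{-O(L)}$, we can fix a power of two $\rho\in[2^{-O(L)},1]$ such that $|u_i(y)|,|v_i(y)|\le1$ for all $\Theta$. Let $\gamma>0$ be a small number, to be chosen below. In gadget $i$, the slot for $y$ in pool $t$ gets probability
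\[
p_{i,t,y}=\frac{\gamma\, q_t}{c_t\,g(y)^{r+3-t}},\qquad
(q_0,q_1,q_2)=\Bigl(1-u_i(y),\ 1,\ 2+\frac{u_i(y)}{y}+v_i(y)\Bigr).
\]
These numbers are nonnegative, and the expansions of $R_0,R_1,R_2$ give
\begin{equation}\label{eq:emit}
\sum_tp_{i,t,y}\,\pi_{t,y}(s)=\text{const}+\gamma u_i(y)\,s+\gamma v_i(y)\,s^2+O(s^3).
\end{equation}
For some $P=\gamma2^{O(L)}$, the slot probabilities sum to at most $P$, and they are $P$-Lipschitz in $\Theta$ from the maximum norm to the $1$-norm. Until $\gamma$ is chosen, no hidden constant depends on it.

Let $\kappa=\gamma\rho$. The part of $F$ of degree one in the slot probabilities is $\sum_{i,t,y}p_{i,t,y}\pi_{t,y}(s_i)U(y)$. By~\eqref{eq:emit} and $\sum_y\alpha_i(y)=0$, we obtain
\begin{equation}\label{eq:unary}
a_i=\kappa\theta_i+O(P^2),\qquad b_{ii}=\kappa\theta_i'+O(P^2).
\end{equation}
A gadget whose slots are all off outputs $1$, whatever the strength of its special player. So for $i<j$, every monomial of $b_{ij}$ contains a slot of gadget $i$ and a slot of gadget $j$. By Lemma~\ref{lem:pair}, the coefficient of $p_{i,t,x}\,p_{j,t',y}$ in $F$ is $\pi_{t,x}(s_i)\pi_{t',y}(s_j)U(x)U(y)J_{ij}(x,y)$. With~\eqref{eq:emit}, this yields
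\begin{equation}\label{eq:binary}
b_{ij}=\kappa^2J_{ij}(\alpha_i+\theta_i\chi,\ \alpha_j+\theta_j\chi)+O(P^3)\qquad(i<j).
\end{equation}

\emph{Tuning.} The errors in~\eqref{eq:unary} may exceed $\kappa^2$, so we cancel them exactly. Consider the map
\[
\Phi(\Theta)=\Bigl(\theta_i-\frac{a_i}{\kappa},\ \ \theta_i'-\frac{b_{ii}}{\kappa}+\kappa\Gamma_{ii}\Bigr)_{i\in[k]} .
\]
The terms of degree one cancel in $\Phi$. By our bounds on the remaining terms, both the maximum norm and the Lipschitz constant of $\Phi$ on $[-1,1]^{2k}$ are at most $O(P^2/\kappa)+\kappa2^L=\gamma2^{O(L)}$. For small $\gamma$ this is at most $1/2$. Then $\Phi$ is a contraction, and its fixed point has norm at most $\gamma2^{O(L)}$.

At the fixed point, $a_i=0$ and $b_{ii}=\kappa^2\Gamma_{ii}$. By~\eqref{eq:binary} and Lemma~\ref{lem:vectors},
\[
|b_{ij}/\kappa^2-\Gamma_{ij}|\le2^{-L}+\gamma2^{O(L)}\qquad(i<j).
\]
We choose a power of two $\gamma=2^{-O(L)}$ so small that $P\le 1$, the contraction bound holds, and the last expression is at most $2^{1-L}$.

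Now let $s=\tau z$ and $\xi=\kappa^2\tau^2$. The quadratic part of~\eqref{eq:taylor} differs from $-\xi\|Az\|_2^2$ by at most $\xi\,2^{-L}k^2N^2\le\xi/100$. The Taylor remainder and the error from special players winning their gadgets are $O((\tau kN)^3)$. This is at most $\xi/20$ for a sufficiently small power of two $\tau=2^{-O(L)}$.

\emph{Removing the slots.} Iterating $\Phi$ for $O(L)$ steps, with rounding, gives the fixed point to any precision $2^{-O(L)}$. So we can compute the slot probabilities to such precision, and a rational $F_0$ within $\xi/20$ of $F(0)$.

Consider a cup tournament of depth $h$ in which every strength is $1$ or $y$. If two sibling subtrees output $y$ with probabilities $p$ and $p'$, their parent does so with probability $pp'+g(y)(p+p'-2pp')$. The derivative of this expression in $p$ lies in $[0,g(y)]\subseteq[0,4/5]$. Hence, as we change the leaves from $1$ to $y$ one at a time, the probability of output $y$ moves from $0$ to $1$ in steps of at most $(4/5)^h$. For a suitable $h=O(L)$, we can thus replace all slots by such cup tournaments and change $\E f(W)$ by at most $\xi/20$. All errors together are less than $\xi/4$.
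\end{proof}

We give special player $i$ the bribe vector that lists the strengths $\tau z$, $z\in Z_i$, in decreasing order, with prices $0,1,2,\dots$. All other players in this section have bribe vectors of length one. We call this bracket the \emph{core}. For a yes-instance, some bribery of the core has $\E f(W)\ge F_0-\xi/4$. For a no-instance, $\|Az\|_2^2\ge1$ for all admissible $z$, so every bribery has $\E f(W)\le F_0-3\xi/4$.

\paragraph{Amplification by Challenge the Champ Tournaments.}
We now combine many copies of the core. The copies may be bribed differently, and weak players from earlier stages survive with positive probability. The following definition lets us control both effects.

\begin{definition}[Signal]
A \emph{$\lambda$-signal} is a finitely supported distribution $\mu$ on $\{\lambda\}\cup(0,\lambda/\Delta]$ that has mass at most $2^{-\Delta}$ below $\lambda/\Delta$. We write $p(\mu)=\mu(\lambda)$. A \emph{$\lambda$-test} is a real function $\psi$ on the same set with $\psi(\lambda)=1$, $\psi(\lambda/\Delta)=0$, and $|\psi|\le1$. For two $\lambda$-signals, let
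\[
\gap(\mu,\mu')=\inf_{\psi}\bigl(\E_\mu\psi-\E_{\mu'}\psi\bigr),
\]
where $\psi$ ranges over all $\lambda$-tests.
\end{definition}

The indicator function of $\lambda$ is a test. Therefore
\begin{equation}\label{eq:gap}
p(\mu)-p(\mu')-2^{1-\Delta}\le\gap(\mu,\mu')\le p(\mu)-p(\mu').
\end{equation}

A \emph{gate} with parameter $T\ge\Delta$ is a challenge the champ tournament whose initial champ has strength $\Delta\lambda$. Its first $K\Delta$ challengers are drawn independently from $\lambda$-signals $\mu_1,\dots,\mu_{K\Delta}$, called its inputs. They are followed by $T$ challengers of strength $\lambda$. A player weaker than $\lambda$ survives these last $T$ matches with probability at most $2^{-T}$. So the strength of the winner is distributed as a $\Delta\lambda$-signal $\nu$, and
\begin{equation}\label{eq:gate}
p(\nu)=\Bigl(\frac{\Delta}{\Delta+1}\Bigr)^{T}\prod_{i}\E_{w\sim\mu_i}\Bigl[\frac{\Delta\lambda}{\Delta\lambda+w}\Bigr].
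\end{equation}

\begin{lemma}\label{lem:gate}
Let $\mu^\circ$ be a $\lambda$-signal with $p(\mu^\circ)\le20/K$. We can compute $T=O(1)$ such that the output $\nu^\circ$ of the gate with all inputs equal to $\mu^\circ$ has $p(\nu^\circ)\le20/K$, and the following holds for all $\delta>0$ and all inputs $\mu_i$ with output $\nu$.
\begin{enumerate}
\item[(a)] If $\gap(\mu_i,\mu^\circ)\ge\delta$ for all $i$, then $\gap(\nu^\circ,\nu)\ge\min\{2\delta,1/K\}$.
\item[(b)] If $\gap(\mu^\circ,\mu_i)\ge\delta$ for all $i$, then $\gap(\nu,\nu^\circ)\ge\min\{2\delta,1/K\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $1/(1+x)\ge e^{-x}$ and Jensen's inequality, the factor of $\mu^\circ$ in~\eqref{eq:gate} is at least $\exp(-(p(\mu^\circ)+1/\Delta)/\Delta)$. So $T=\Delta$ would give $p(\nu^\circ)\ge e^{-22}>20/K$. Let $T>\Delta$ be smallest with $p(\nu^\circ)\le20/K$. Then
\[
\Bigl(\frac{\Delta}{\Delta+1}\Bigr)^T\ge p(\nu^\circ)\ge\frac{19}{K},
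\]
and in particular $T=O(1)$.

Fix a $\Delta\lambda$-test $\psi$ and the distributions of all inputs except the $i$th. Let $\Psi(w)$ be the expectation of $\psi$ at the output, given that the $i$th challenger has strength $w$. Let $Q$ be the product of all factors in~\eqref{eq:gate} except that of $\mu_i$. The factor of every input is at least $e^{-1/\Delta}$, so $Q\ge e^{-K}/K$. By~\eqref{eq:Delta},
\[
\Bigl|\Psi(w)-Q\,\frac{\Delta\lambda}{\Delta\lambda+w}\Bigr|\le2^{-\Delta}\le \frac{Q}{\Delta^{2}}.
\]
It follows that
\[
S:=\Psi(\lambda/\Delta)-\Psi(\lambda)\ge Q\Bigl(\frac1{\Delta+1}-\frac3{\Delta^2}\Bigr)\ge\frac{Q}{2\Delta},
\]
while $|\Psi(\lambda/\Delta)-\Psi(w)|\le3Q/\Delta^2\le S$ for $w\le\lambda/\Delta$. So $(\Psi(\lambda/\Delta)-\Psi)/S$ is a $\lambda$-test. Consequently, changing the $i$th input from $\mu'$ to $\mu$, where $\gap(\mu,\mu')\ge\delta$, lowers the expectation of $\psi$ by at least $Q\delta/(2\Delta)$.

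Change the inputs one at a time: from $\mu^\circ$ to $\mu_i$ in case (a), and from $\mu_i$ to $\mu^\circ$ in case (b). Taking the indicator test for $\psi$ shows that the value $p(\cdot)$ of the output decreases in every step. If its final value is at least $10/K$, then $Q\ge10/K$ in every step. The expectation of every test then drops by at least
\[
K\Delta\cdot\frac{10}{K}\cdot\frac{\delta}{2\Delta}=5\delta
\]
in total. Otherwise, the final output is not $\nu^\circ$. Then we are in case (a), and~\eqref{eq:gap} gives $\gap(\nu^\circ,\nu)\ge9/K-2^{1-\Delta}\ge1/K$.
\end{proof}

\begin{lemma}\label{lem:amp}
In time $2^{O(L)}$ we can compute a bracket of depth $O(L)$ with bribe vectors, a power of two $\lambda=2^{O(L)}$, and a rational $p^\circ\in[0,20/K]$ such that, under every bribery, the strength of the winner is distributed as a $\lambda$-signal $\mu$. For a yes-instance, some bribery has $p(\mu)\le p^\circ-1/K$. For a no-instance, every bribery has $p(\mu)\ge p^\circ+1/K$.
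\end{lemma}
\begin{proof}
Let an initial champ of strength $H=4\Delta$ be challenged by the winner of the core and then by $T_0\ge\Delta$ players of strength $4$. All strengths in the core are less than $4$. So the output is an $H$-signal $\mu$ with mass at most $2^{-T_0}$ below $4$. If $W$ is the strength of the winner of the core, then~\eqref{eq:f} gives
\[
p(\mu)=q\,\bigl(1+\E f(W)\bigr),\qquad\text{where } q=\frac H{H+1}\Bigl(\frac\Delta{\Delta+1}\Bigr)^{T_0}.
\]
Let $\mu^\circ$ be the distribution on $\{4,H\}$ with $p(\mu^\circ)=q(1+F_0-\xi/2)$. Choose an odd $T_0=O(L)$ so large that $p(\mu^\circ)\le20/K$ and $q\xi/4\ge2^{1-T_0}$. For a yes-instance, some bribery then has $\gap(\mu,\mu^\circ)\ge2^{-T_0}$. For a no-instance, every bribery has $\gap(\mu^\circ,\mu)\ge2^{-T_0}$.

Apply Lemma~\ref{lem:gate} $T_0$ times. Each time, the inputs of the gate are disjoint copies of the previous bracket, and $\nu^\circ$ becomes the new reference signal. Each application adds $O(1)$ to the depth, reverses the direction of the gap, and doubles the gap until it reaches $1/K$. As $T_0$ is odd, the claim follows from~\eqref{eq:gap}, with $p^\circ$ the value $p(\cdot)$ of the last reference signal. The reference signals are outputs of brackets with $2^{O(L)}$ leaves, so they can be computed exactly in time $2^{O(L)}$.
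\end{proof}

\paragraph{Hardness of SBCT.}
A very weak favorite beats a winner of strength $W$ with probability roughly proportional to $\E[1/W]$. We therefore turn the constant gap into a large ratio between values of $\E[1/W]$.

\begin{lemma}\label{lem:ladder}
In time $2^{O(L)}$ we can compute a bracket of depth $O(L)$ with bribe vectors and a rational $X>0$ such that the strength $W$ of the winner satisfies the following. For a yes-instance, some bribery has $\E[1/W]\ge X$. For a no-instance, every bribery has $\E[1/W]\le e^{-L/(4K)}X$.
\end{lemma}
\begin{proof}
Take a challenge the champ tournament with an initial champ of strength $1$ and $L$ blocks of two challengers. Let $\lambda_t=\Delta^{1-2t}$. The first challenger of block $t$ has strength $\lambda_t$. The second is the winner of a copy of the bracket from Lemma~\ref{lem:amp}, with all strengths scaled so that it outputs a $\lambda_t$-signal $\mu_t$. Scaling does not change any probability within the copy. Let $W_t$ be the strength of the champ after block $t$, let $p_t=p(\mu_t)$, and set $X=(4-p^\circ)^L$.

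Condition on $W_{t-1}=w$. By~\eqref{eq:rec}, each outcome of the first match contributes $1/(w+\lambda_t)$ to the expected reciprocal strength. A second match against strength $y$ multiplies the contribution of a champ of strength $x$ by $2x/(x+y)$. Hence
\begin{equation}\label{eq:block}
\E[1/W_t\mid W_{t-1}=w]=\frac1{w+\lambda_t}\ \E_{y\sim\mu_t}\Bigl[\frac{2w}{w+y}+\frac{2\lambda_t}{\lambda_t+y}\Bigr].
\end{equation}

\emph{Yes-instances.} Bribe every copy so that $p_t\le p^\circ-1/K$. Suppose that $w\ge\Delta\lambda_t$, and count only the outcomes with $y\in\{\lambda_t,\lambda_t/\Delta\}$. In these outcomes, $W_t\ge\lambda_t/\Delta=\Delta\lambda_{t+1}$. Their contribution to~\eqref{eq:block} is at least
\[
\frac1w\Bigl(\frac\Delta{\Delta+1}\Bigr)^2\bigl(4-p_t-4\cdot2^{-\Delta}\bigr)\ge\frac{4-p_t-9/\Delta}{w}\ge\frac{4-p^\circ}{w}.
\]
Since $W_0=1=\Delta\lambda_1$, induction shows that the outcomes with $W_t\ge\Delta\lambda_{t+1}$ contribute at least $(4-p^\circ)^t$ to $\E[1/W_t]$.

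\emph{No-instances.} Both fractions inside the expectation in~\eqref{eq:block} are at most $2$, and the second equals $1$ when $y=\lambda_t$. So~\eqref{eq:block} is at most $(4-p_t)/w$. Hence $\E[1/W_L]\le(4-p^\circ-1/K)^L\le e^{-L/(4K)}X$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds.
\begin{enumerate}
\item[(a)] Unless $\mathrm{FPT}=\mathrm{W[1]}$, SBCT has no polynomial-time $n^{c\log n}$-approximation.
\item[(b)] Unless ETH fails, SBCT has no $n^{c\log n}$-approximation with running time $n^{o(\log n/(\log\log n)^2)}\cdot|I|^{O(1)}$.
\end{enumerate}
Both statements hold even if all strengths and prices are integers bounded by a polynomial in $n$ and every bribery is within the budget.
\end{theorem}
\begin{proof}
Take the bracket from Lemma~\ref{lem:ladder}, and let $D_0=O(L)$ be its depth. By construction, all strengths in its bribe vectors are at most $2^{O(L)}$, and they have a common denominator $2^{O(L)}$ that is a power of two. Let $s^*$ be the smallest of these strengths and $s_{\max}$ the largest.

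We build a cup tournament of depth $D=D_0+L$ with a favorite $e^*$ of strength $s^*$. As in the embedding of challenge the champ tournaments in~\cite{CMZ}, we fill unused positions with dummy players. Their strength $s_0$ is the largest power of two that is at most $(s^*)^2/(4ns_{\max})$, where $n=2^D$. The opponent of $e^*$ in round $j$ is the winner of a subtree of depth $j-1$. For $j\le D_0$, this subtree contains only dummies. For each of the $L$ rounds $j>D_0$, it is a copy of the bracket from Lemma~\ref{lem:ladder}, in which each leaf is expanded to a complete subtree that holds the original player and dummies.

The budget is the sum of the largest prices of all players. After scaling, all strengths are integers of size $2^{O(L)}=n^{O(1)}$. The instance has size $n^{O(1)}$ and is computed in time $2^{O(L)}$.

The subtrees are independent, so the winning probability of $e^*$ is the product of its chances in the $D$ rounds. The first $D_0$ rounds contribute a known factor $\omega$ that does not depend on the bribery. Consider a later round. Without dummies, the chance of $e^*$ would be
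\[
\E\Bigl[\frac{s^*}{s^*+W}\Bigr]\in\Bigl[\frac{s^*}2\,\E[1/W],\ s^*\,\E[1/W]\Bigr],
\]
and it would be at least $s^*/(2s_{\max})$. The probability that some dummy in the subtree beats an original player is at most $ns_0/s^*\le s^*/(4s_{\max})$. So the dummies change the chance of $e^*$ in this round by a factor between $1/2$ and $2$.

For a yes-instance, the optimum is therefore at least $t=\omega(s^*X/4)^L$. For a no-instance, it is at most
\[
\omega\bigl(2s^*Xe^{-L/(4K)}\bigr)^L=t\,\bigl(8e^{-L/(4K)}\bigr)^L\le t\,2^{-L^2/(4K)},
\]
where we used $L\ge28K$. Since $\log n=\Theta(L)$, this is less than $t/n^{c\log n}$ for an absolute constant $c>0$. Thus we can decide \LNV{} by running an $n^{c\log n}$-approximation and evaluating its output.

For the instances of Lemma~\ref{lem:lnv}(a), we have $n=2^{O(q^2\log q)}\nu^{O(1)}$. A polynomial-time approximation would put \textsc{Multicolored Clique} in FPT, which proves (a). For the instances of Lemma~\ref{lem:lnv}(b), we have $\log n=\Theta(\sqrt m\log m)$. The running time in (b) is then $2^{o(m)}$, which contradicts ETH.
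\end{proof}

\section{Algorithmic Results}\label{sec:alg}

We call the subtree that supplies the opponent of $e^*$ in round $j$ the \emph{$j$th branch}. It has $2^{j-1}$ players. If $W_j$ is the strength of its winner, then $e^*$ wins the tournament with probability $\prod_{j=1}^D\E[s^*/(s^*+W_j)]$.

\paragraph{Polynomial Time.}
Our first algorithm matches Theorem~\ref{thm:hard} up to the constant in the exponent.

\begin{theorem}\label{thm:poly}
SBCT has a polynomial-time $n^{(1+\log n)/2}$-approximation.
\end{theorem}
\begin{proof}
Let $m_j$ be the largest strength in the $j$th branch after the bribery. The function $s^*/(s^*+W)$ is concave and increasing in $1/W$. By Jensen's inequality and Lemma~\ref{lem:facts},
\[
\frac{s^*}{s^*+m_j}\le\E\Bigl[\frac{s^*}{s^*+W_j}\Bigr]\le\frac{s^*}{s^*+m_j/2^{j-1}}\le2^{j-1}\frac{s^*}{s^*+m_j}.
\]
So maximizing $\prod_js^*/(s^*+m_j)$ instead loses a factor of at most $2^{D(D-1)/2}$.

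For every branch and every strength $m$ in the input, compute the least cost, if any, of bringing all players of the branch to strength at most $m$. Pair this cost with the probability $s^*/(s^*+m)$. This gives a challenge the champ bribery instance with $D$ challengers. Round its probabilities down to powers of two, which loses a further factor of at most $2^D$. The exponents are polynomially bounded. So we can compute, challenger by challenger, the least cost of each total exponent, and return the best affordable choice. The total loss is at most $2^{D(D+1)/2}$.
\end{proof}

\paragraph{Quasi-Polynomial Time.}
For the approximation scheme, we summarize the winner of a subtree by a polylogarithmic number of bits. We cannot simply discard unlikely winners: by~\eqref{eq:rec}, a very weak winner can matter as much to $e^*$ as a strong one. So we first describe how the rest of the tournament responds to the winner of a subtree.

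\begin{lemma}\label{lem:context}
Consider a subtree that does not contain $e^*$. Fix the bribes outside it and a number $m>0$. There is a function $h$ with $h(m)=1$ such that the winning probability of $e^*$, given that the winner of the subtree has strength $x$, is proportional to $h(x)/x$, and the following holds.
\begin{enumerate}
\item[(a)] On $(0,\infty)$, the function $h$ is positive and increasing. It is analytic on the open right half-plane, where $|h(z)|\le n^2$ for $|z|\le3m/2$.
\item[(b)] There is a set $S$ of at most $D$ strengths from the input with the following property. For all $R>1$, the function $h$ varies by at most $2n^3/R$ on every interval in $(0,m]$ that avoids $[y/R,yR]$ for all $y\in S\cup\{m\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_1,\dots,Y_\ell$, with $\ell<D$, be the random strengths of the winners of the sibling subtrees on the way from the given subtree to the root of its branch. Put $h_{\ell+1}(x)=xs^*/(x+s^*)$ and
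\begin{equation}\label{eq:h}
h_t(x)=\E\Bigl[\bigl(h_{t+1}(x)+h_{t+1}(Y_t)\bigr)\frac{x}{x+Y_t}\Bigr].
\end{equation}
By backward induction, $h_t(x)/x$ is the probability that $e^*$ beats the winner of the branch, given that strength $x$ is about to play $Y_t$. Let $h=h_1/h_1(m)$.

(a) By~\eqref{eq:h}, each $h_t$ is a positive combination of nonempty products of at most $D$ factors $x/(x+y)$ with $y>0$. So it is positive and increasing, and $h(3m/2)\le(3/2)^D$. For $\operatorname{Re}z>0$, we have $|z+y|\ge(|z|+y)/\sqrt2$, and thus $|h(z)|\le2^{D/2}h(|z|)$. The bound follows because $\frac32\sqrt2<4$.

(b) Let $m_t$ be the largest strength in the subtree of $Y_t$, let $m_{\ell+1}=s^*$, and let $S=\{m_1,\dots,m_{\ell+1}\}$. For $x\le m$, put $\eta_t(x)=xh_t'(x)/h_t(m)$. Differentiating~\eqref{eq:h} gives
\[
xh_t'(x)=xh_{t+1}'(x)\,\E\Bigl[\frac x{x+Y_t}\Bigr]+\E\Bigl[\bigl(h_{t+1}(x)+h_{t+1}(Y_t)\bigr)\frac{xY_t}{(x+Y_t)^2}\Bigr].
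\]
The first summand is at most $\eta_{t+1}(x)h_t(m)$, because $h_t(m)\ge h_{t+1}(m)\,\E[m/(m+Y_t)]$. Let $G=h_{t+1}(m)+h_{t+1}(m_t)$. By Lemma~\ref{lem:facts}, the second summand is at most $G\min\{m_t/x,\,nx/m_t\}$, and $h_t(m)\ge\frac Gn\cdot\frac m{m+m_t}$. Hence
\[
\eta_t(x)\le\eta_{t+1}(x)+\beta_t(x),\qquad\text{where }\beta_t(x)=n\Bigl(1+\frac{m_t}m\Bigr)\min\Bigl\{\frac{m_t}x,\frac{nx}{m_t}\Bigr\}.
\]
Also, $\eta_{\ell+1}(x)=(1+s^*/m)\,xs^*/(x+s^*)^2\le\beta_{\ell+1}(x)$. So $h'(x)\le\sum_t\beta_t(x)/x$.

An interval as in (b) lies below $m/R$, and it lies either above $Rm_t$ or below $m_t/R$. In the first case, $\beta_t(x)\le2nm_t/x$. In the second case, $\beta_t(x)\le n^2(x/m_t+x/m)$. Either way, the integral of $\beta_t(x)/x$ over the interval is at most $2n^2/R$. There are at most $D\le n$ values of $t$.
\end{proof}

\begin{theorem}\label{thm:scheme}
Given an instance of SBCT and a rational $\varepsilon\in(0,1)$, we can compute a bribery of cost at most $B$ whose winning probability is at least $1-\varepsilon$ times the optimum, within each of the following time bounds:
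\begin{enumerate}
\item[(a)] $2^{O(\log n\cdot\log^3(n/\varepsilon))}\cdot|I|^{O(\log n)}$ for arbitrary instances;
\item[(b)] $2^{O(\log(2\Lambda)\cdot\log^2(n/\varepsilon))}\cdot|I|^{O(1)}$ if the ratio of any two strengths in the input is at most $\Lambda$;
\item[(c)] $(n/\varepsilon)^{O(s_\#)}\cdot|I|^{O(1)}$ if the input has $s_\#$ distinct strengths.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) and then give the changes for (b) and (c). Let $R$ be a power of two that is polynomial in $n/\varepsilon$ and sufficiently large.

\emph{Signatures.} Consider a bribery of a subtree that does not contain $e^*$. Let $m$ be the largest selected strength and $\mu$ the distribution of the strength of the winner. Define $\tilde\mu(x)=m\mu(x)/x$. By Lemma~\ref{lem:facts}, the total mass of $\tilde\mu$ is at most $n$, and $\tilde\mu(m)\ge1/n$.

Let $S$ be a set of at most $D$ strengths from the input. Partition $(0,m]$ into the intervals $(m2^{-j-1},m2^{-j}]$ for $j\ge0$. Call such an interval \emph{active} if it meets $[y/R,yR]$ for some $y\in S\cup\{m\}$. A maximal union of consecutive inactive intervals is a \emph{stretch}. There are $O(D\log R)$ active intervals and $O(D)$ stretches. The \emph{$S$-signature} of the bribery consists of $m$ and the following numbers, each rounded down to a multiple of $1/R$:
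\begin{itemize}
\item for every active interval $E$ with midpoint $x_E$ and every $0\le j<\log R$, the moment $\sum_{x\in E}\tilde\mu(x)(x/x_E-1)^j$;
\item for every stretch, its mass under $\tilde\mu$.
\end{itemize}
Each of these numbers takes $O(nR)$ values. So there are at most $|I|\cdot2^{O(\log n\cdot\log^3(n/\varepsilon))}$ different $S$-signatures.

Fix the bribes outside the subtree, and take $h$ and $S$ from Lemma~\ref{lem:context}. Among the briberies of the subtree with largest strength $m$, the winning probability of $e^*$ is proportional to $\sum_x\tilde\mu(x)h(x)$, and this sum is at least $1/n$. We compare the sums of two briberies with the same $S$-signature. At most $2n$ intervals or stretches carry mass in either of them.

For an active interval $E$, the open disc with center and radius $x_E$ lies in the region of Lemma~\ref{lem:context}(a). By Cauchy's estimate, the Taylor coefficients of $h$ in the variable $x/x_E-1$ are at most $n^2$ in absolute value. On $E$ we have $|x/x_E-1|\le1/3$, so the first $\log R$ terms approximate $h$ within $2n^2/R$. The active intervals therefore contribute $O(n^3\log R/R)$ to the difference of the two sums. On a stretch, $h$ is at most $1$ and varies by at most $2n^3/R$. So the stretches contribute $O(n^4/R)$. For our choice of $R$, the difference is at most $\varepsilon/n^2$. Thus, replacing one bribery by the other retains at least a $(1-\varepsilon/n)$-fraction of the winning probability.

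For a subtree that contains $e^*$, the signature is the probability that $e^*$ wins the subtree, rounded down to a power of $1+\varepsilon/n$, regardless of $S$. There are $|I|^{O(1)}/\varepsilon$ such signatures. The overall winning probability is this probability times a factor that depends only on the other bribes. So the same replacement guarantee holds.

\emph{Algorithm.} We compute a family of briberies for every subtree, from the leaves upwards. At a leaf, the family contains all choices for its player. At an inner node, the candidates are all unions of one member from the family of each child. For every set $S$ and every $S$-signature, we keep a cheapest candidate with that signature. At the root, we evaluate all members of cost at most $B$ and return the best. There are $|I|^{O(\log n)}$ sets $S$, which gives the running time in (a).

\emph{Correctness.} Start with an optimal bribery, and process the inner nodes from the leaves upwards. When a node is processed, the restrictions of the current bribery to its two children belong to their families. So its restriction to the node is a candidate. Let $S$ be the set that Lemma~\ref{lem:context} gives for the current bribes outside the subtree, or any set if the subtree contains $e^*$. Replace the restriction by the kept candidate with the same $S$-signature. This does not increase the cost. After $n-1$ replacements, we have an affordable member of the family of the root. Its winning probability is at least $(1-\varepsilon/n)^{n-1}\ge1-\varepsilon$ times the optimum.

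\emph{The other bounds.} For (b), declare active the $O(\log(2\Lambda))$ intervals that meet $[m/\Lambda,m]$. They carry all the mass, so no set $S$ is needed. For (c), let the signature consist of $m$ and the rounded value of $\tilde\mu(x)$ for each strength $x$. Since $0<h\le1$ on $(0,m]$, the sums of two briberies with the same signature differ by at most $2n/R$.
\end{proof}

\section{Conclusion}

We studied bribery in cup tournaments whose match probabilities come from Bradley--Terry strengths, and obtained three main results.
\begin{itemize}
\item The best polynomial-time approximation ratio is $n^{\Theta(\log n)}$, unless $\mathrm{FPT}=\mathrm{W[1]}$.
\item There is a quasi-polynomial-time approximation scheme for arbitrary strengths and prices.
\item Under ETH, the inapproximability extends to running time $n^{o(\log n/(\log\log n)^2)}$.
\end{itemize}

Several questions remain. Our bounds on the running time do not match: for polynomially bounded integer strengths and fixed $\varepsilon$, the scheme takes time $n^{O(\log^2n)}\cdot|I|^{O(1)}$, while the lower bound is slightly below $n^{\log n}$. Our reduction uses long bribe vectors, and we do not know whether two entries per player suffice for hardness. Finally, the amplification uses strengths on $\Theta(\log n)$ different scales. It is open whether there is a polynomial-time approximation scheme when all strengths are within a constant factor of each other.

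\end{document}
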